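# Joint Space Embedding of Graphs with Euclidean and Hyperbolic Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph representations are often learned in a Euclidean and a hyperbolic space side by side, because a graph may be lattice-like in some places and tree-like in others. It is not clear, however, that two factors can hold a graph in which the geometries alternate many times. In this paper, we prove that they can. If a graph of bounded degree is hyperbolic relative to regions that embed uniformly in $\mathbb R^r$, then it embeds in the product of $\mathbb R^r$ with a single Poincaré ball. The distortion and the dimension of the ball do not depend on the size of the graph or of its regions. We also prove a converse. A group that is hyperbolic relative to infinite-index subgroups of subexponential divergence embeds in such a product if and only if these subgroups are virtually abelian of rank at most $r$. Thus the Euclidean dimension is optimal, and regions that carry both geometries at once cannot be allowed.

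## I. Introduction

Graph neural networks represent nodes by points of a fixed space, whose geometry limits the graphs that can be represented faithfully. Binary trees of growing depth do not embed in Euclidean space with bounded distortion [1], which is one reason for the interest in hyperbolic models [2]. These models are supported by a theorem of Bonk and Schramm [3]: every Gromov hyperbolic graph of bounded degree embeds quasi-isometrically in a hyperbolic space of finite dimension.

Many graphs are hyperbolic only in places. Lee, Ji and Tay [4] measure the hyperbolicity of the $k$-hop neighborhood of each node, and find a mixture of values in most of their benchmarks. Their network gives each node one Euclidean and one hyperbolic representation and lets the node select between them. (Products with several factors had been proposed in [5].) This design suggests a question that does not seem to have been studied. *If every part of a graph is either Euclidean or hyperbolic, do one Euclidean and one hyperbolic coordinate suffice for the whole graph?*

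To see the difficulty, take the Cayley graph of $\mathbb Z^2*\mathbb Z$, in which square lattices are joined by bridges in a tree-like pattern. It is natural to let the hyperbolic coordinate record the bridges crossed, and the Euclidean coordinate the total displacement inside lattices. Now walk $n$ steps east, cross a bridge, and walk $n$ steps west. Both coordinates have hardly changed, although the distance is $2n+1$. The hyperbolic coordinate must therefore do part of the work inside the lattices as well.

We answer the question positively for graphs that are hyperbolic relative to their Euclidean regions (Theorem 1). The embedding performs a space selection: the Euclidean coordinate alone represents each region up to a bounded error, and the hyperbolic coordinate alone represents each neighborhood that is far from the regions. When short cycles generate all cycles, the hypothesis can be verified from local hyperbolicity (Corollary 1). Theorem 2 gives the converse.

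The nearest earlier results come from geometric group theory. For a group hyperbolic relative to virtually abelian subgroups of rank $r$, Mackay and Sisto [6, Theorem 4.1] give an embedding in a product of $r+1$ Gromov hyperbolic spaces. Nairne [7] embeds such groups in products of binary trees. Mackay and Sisto [8] also embed them, with polynomial distortion, in truncated hyperbolic spaces. On the negative side, Tessera [9] shows that an amenable group that embeds in a Euclidean–hyperbolic product is virtually nilpotent.

Theorem 1 reduces the number of hyperbolic factors to one for every $r$, keeps that factor finite-dimensional, and needs no group action. Since hyperbolic space embeds in a product of binary trees [10], it implies the embedding theorem of [7] just quoted. Theorem 2 applies even to nonamenable regions that embed in the product on their own.

Several ideas are borrowed. For tree-graded graphs, Hume [11, Section 4] projects each piece to a ray and sums embeddings of the pieces. His tree has unbounded degree, and he notes that its embedding has no good analogue in the relatively hyperbolic case. Our metric $d_*$ extends his tree to that case. Sums over regions also appear in the quasi-cocycles of Hull and Osin [12]. Our hyperbolic coordinate is a multiscale sum in the manner of Assouad [13], with coefficients chosen by the Lovász local lemma as in Naor and Neiman [14].

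## II. Background

This section fixes notation. Graphs are connected and unweighted, and may be infinite.

### A. The joint space

A map $f$ between metric spaces has *distortion* at most $D$ if, for some $s>0$,
$$s\,d(x,y)/D\le d(f(x),f(y))\le s\,d(x,y)\quad\text{for all }x,y.$$
An *embedding* is a map of finite distortion.

Let $\mathbb D^N$ be the Poincaré ball of curvature $-1$. The *joint space* is the metric product $\mathbb R^r\times\mathbb D^N$. Since $s$ is free, other curvatures give nothing new. We compute in half-space coordinates $(w,t)\in\mathbb R^{N-1}\times(0,\infty)$, where
$$2\sinh\frac{d_{\mathbb D}}2=\frac{\sqrt{\|w-w'\|^2+(t-t')^2}}{\sqrt{tt'}}.\tag{1}$$
In particular,
$$\max\Big\{\Big|\ln\frac t{t'}\Big|,\ 2\ln\frac{\|w-w'\|}{\sqrt{tt'}}\Big\}\le d_{\mathbb D}\le\Big|\ln\frac t{t'}\Big|+\frac{\|w-w'\|}t.\tag{2}$$

### B. Geometric hyperbolicity

Write $(x|y)_w=\frac12(d(w,x)+d(w,y)-d(x,y))$. A metric space is *$\delta$-hyperbolic* if
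$$(x|z)_w\ge\min\{(x|y)_w,(y|z)_w\}-\delta\tag{3}$$
for all $w,x,y,z$. This is the four-point condition used in [4]. If $u,u'$ lie on geodesics from $w$ to $x,y$ respectively, two applications of (3) give
$$d(w,u)=d(w,u')\le(x|y)_w\ \Longrightarrow\ d(u,u')\le4\delta.\tag{4}$$

Following [4], the *geometric hyperbolicity* $\delta_v$ at a node $v$ is the least $\delta$ for which the subgraph induced on the $k$-hop neighborhood of $v$, viewed as a metric graph, is $\delta$-hyperbolic.

## III. Joint Space Embedding

We first describe the graphs to be embedded, and then construct the two coordinates.

### A. Mixtures of geometries

Let $G=(V,E)$ have path metric $d$. Let $\mathcal P$ be a family of connected subgraphs, called *regions*, and let $d_P$ be the path metric of $P\in\mathcal P$. Form the graph $\hat G$ by adding, for each $P$, a new node $c_P$ adjacent to all nodes of $P$. We call $c_P$ a *hub* and write $\hat d$ for the metric of $\hat G$.

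**Definition 1.** Let $\delta,B\ge1$ and $\Delta\ge2$ be integers. The pair $(G,\mathcal P)$ is a *$(\delta,B,\Delta)$-mixture* if the following hold.

- **(M1)** Each node of $G$ has degree at most $\Delta$ and lies in at most $\Delta$ regions.
- **(M2)** The node set of $\hat G$ is $\delta$-hyperbolic.
- **(M3)** If $p,q\in P$ are joined in $\hat G$ by a path of length at most $30\delta$ that avoids $c_P$, then $d_P(p,q)\le B$.

Condition (M2) says that hyperbolicity fails only inside regions. Condition (M3) says that the rest of the graph offers no shortcut across a region. For example, a graph of bounded degree is a mixture, with $B=30\delta$, if its regions are biconnected components and its other biconnected components are $\delta$-hyperbolic. Regions need not be separated by cut nodes, however. Definition 1 is a quantitative form of relative hyperbolicity [15], [16], and covers all finitely generated relatively hyperbolic groups (Section IV).

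Suppose that each region has a *chart* $\phi_P:P\to\mathbb R^r$ with
$$d_P(p,q)/D\le\|\phi_P(p)-\phi_P(q)\|\le d_P(p,q),\tag{5}$$
where $D\ge1$.

**Theorem 1.** *Let $(G,\mathcal P)$ be a $(\delta,B,\Delta)$-mixture with charts satisfying (5). There are $N$ and $C$, depending only on $\delta,B,\Delta,D$, and $C$-Lipschitz maps $F:V\to\mathbb R^r$ and $H:V\to\mathbb D^N$ such that*
$$\max\{\|F(x)-F(y)\|,\ d_{\mathbb D}(H(x),H(y))\}\ge d(x,y)/C\tag{6}$$
*for all $x,y\in V$. Moreover:*

1. *On each region $P$, the map $F$ is within $C$ of a translate of $\phi_P$.*
2. *If $v$ is at distance at least $2k$ from every region, then $H$ alone attains (6) on the $k$-hop neighborhood of $v$.*

### B. The Euclidean coordinate

Fix $o\in V$ and a breadth-first spanning tree of $\hat G$ rooted at $o$. Write $|u|=\hat d(o,u)$ for the depth of $u$, and $(x|y)$ for the Gromov product in $\hat G$ based at $o$. Let $\gamma_x$ be the tree path from $o$ to $x$. We write $u\preceq x$ if $u\in\gamma_x$, and $u\prec x$ if also $u\ne x$. A common node of $\gamma_x$ and $\gamma_y$ has depth at most $(x|y)$.

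Let $e_P\in P$ be the parent of $c_P$. For a node $x$ of $\hat G$, let $\pi_P(x)\in P$ be the child of $c_P$ on $\gamma_x$ if $c_P\prec x$, and let $\pi_P(x)=e_P$ otherwise. Put $K=3B$ and
$$\theta_P(x,y)=d_P(\pi_P(x),\pi_P(y)),\qquad s_P(x)=\max\{\theta_P(o,x)-K,0\}.$$
Thus $s_P(x)$ is the distance that $\gamma_x$ covers across $P$, less a threshold. The Euclidean coordinate is the finite sum $F=\sum_PF_P$, where
$$F_P(x)=\begin{cases}\phi_P(\pi_P(x))-\phi_P(e_P)&\text{if }s_P(x)>0,\\0&\text{otherwise.}\end{cases}$$

The terms of this sum may cancel, as in the Introduction. To account for what is lost, define
$$h(x)=|x|+\sum_Ps_P(x),\qquad a(x,y)=(x|y)+\sum_P\min\{s_P(x),s_P(y)\},$$
$$d_*(x,y)=\hat d(x,y)+\sum_P|s_P(x)-s_P(y)|=h(x)+h(y)-2a(x,y).$$
The metric $d_*$ records how far a path travels in each region and forgets the direction. Its Gromov product at $o$ is $a$. The next result, proved in Appendix A, shows that $d_*$ is hyperbolic and that $F$ and $d_*$ together recover $d$.

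**Proposition 1.** *Let $x,y,z\in V$.*

*(a) $d_*(x,y)\le(K+1)d(x,y)$ and $\|F(x)-F(y)\|\le3Kd(x,y)$.*

*(b) If $x\in P$, then $\|F(x)-F(e_P)-\phi_P(x)+\phi_P(e_P)\|\le5K$.*

*(c) $d(x,y)\le5KD\,d_*(x,y)+D\|F(x)-F(y)\|$. If $x\preceq y$, or if $d(x,P)+d(y,P)\ge d(x,y)$ for every region $P$, then $d(x,y)\le3Kd_*(x,y)$.*

*(d) $a(x,z)\ge\min\{a(x,y),a(y,z)\}-\delta-K$.*

### C. The hyperbolic coordinate

We cannot apply the Bonk–Schramm theorem to $d_*$. Arbitrarily large spheres in a lattice have bounded $d_*$-diameter, so $d_*$ does not have bounded geometry. However, we only need the pairs whose $d_*$-distance is comparable to their distance in $G$, and their number is controlled by the degree of $G$. Appendix B uses this to prove the following.

**Proposition 2.** *For $0<\epsilon<1$ there are $N$ and $C$, depending only on $\delta,B,\Delta,\epsilon$, and a $C$-Lipschitz map $H:(V,d)\to\mathbb D^N$ such that*
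$$d_*(x,y)\ge\epsilon\,d(x,y)\ \Longrightarrow\ d_{\mathbb D}(H(x),H(y))\ge d(x,y)/C.$$

*Proof of Theorem 1.* Take $\epsilon=1/(10KD)$. Proposition 2 gives (6) when $d_*(x,y)\ge\epsilon d(x,y)$. For the other pairs, Proposition 1(c) gives $\|F(x)-F(y)\|\ge d(x,y)/(2D)$. The Lipschitz bound for $F$ and statement 1 are Proposition 1(a),(b). In statement 2 we have $d(x,P)+d(y,P)\ge2k\ge d(x,y)$ for every $P$, so Proposition 1(c) gives $d_*(x,y)\ge\epsilon d(x,y)$. ∎

### D. Local hyperbolicity *vs.* global hyperbolicity

Conditions (M1) and (M3) are local. To localize (M2), we apply the Cartan–Hadamard theorem to $\hat G$, as is done for cone-offs in [17]. We use the version in [18, Theorem A.1]. Let $\sigma>10^7\delta$. If all balls of radius $\sigma$ in a length space are $\delta$-hyperbolic, and its fundamental group is normally generated by loops of diameter less than $10^{-5}\sigma$, then the space is $300\delta$-hyperbolic.

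**Corollary 1.** *Let $k\ge10^8\delta$. Assume (M1), (5), and (M3) for paths of length at most $9000\delta$. Suppose that every node of $\hat G$ has $k$-hop geometric hyperbolicity at most $\delta$, and that filling the cycles of length at most $10^{-6}k$ makes $\hat G$ simply connected. Then the conclusion of Theorem 1 holds.*

*Proof.* Take $\sigma=k/3$. Geodesics between points of a ball of radius $\sigma$ stay within $2\sigma+1$ of a node $v$ nearest to its center. The ball is therefore a metric subspace of the $k$-hop neighborhood of $v$. Hence $(G,\mathcal P)$ is a $(300\delta,B,\Delta)$-mixture. ∎

For a node farther than $k$ from every region, the quantity tested is exactly $\delta_v$ computed in $G$.

## IV. Limits of the Joint Space

In this section, we examine which parts of Theorem 1 are necessary.

### A. Admissible regions

An infinite Cayley graph has *subexponential divergence* if there are $\tau\in(0,1)$ and $L(R)=e^{o(R)}$ with the following property. For large $R$, any two nodes at distance $R$ from the identity are joined by a path of length at most $L(R)$ that stays at distance at least $\tau R$ from the identity. Every direct product of two infinite finitely generated groups has this property, with $L$ linear. The next theorem is proved in Appendix C.

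**Theorem 2.** *Let $\Lambda$ be a Cayley graph of subexponential divergence. Let $(G,\mathcal P)$ be a mixture in which, for every integer $t\ge1$, the ball of radius $t$ about $o$ meets at least $t$ regions isomorphic to $\Lambda$. If $G$ embeds in $\mathbb R^m\times Y$ for some geodesic Gromov hyperbolic space $Y$, then the group of $\Lambda$ is virtually $\mathbb Z^r$ with $r\le m$.*

**Corollary 2.** *Let a finitely generated group $\Gamma$ be hyperbolic relative to finitely many infinite-index subgroups of subexponential divergence. Then $\Gamma$ embeds in $\mathbb R^m\times\mathbb D^N$ for some $N$ if and only if each of these subgroups is virtually abelian of rank at most $m$.*

*Proof.* Choose generators of $\Gamma$ that include generators of the subgroups, and take the left cosets as regions. One of the equivalent definitions of relative hyperbolicity is that $\hat G$ is hyperbolic and each of its edges lies in finitely many cycles of any given length [16], [19]. There are finitely many orbits of edges, so (M1)–(M3) hold.

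A virtually $\mathbb Z^r$ group with $r\ge1$ embeds in $\mathbb R^r$, so Theorem 1 gives sufficiency. The Schreier graph of an infinite-index subgroup is infinite and connected. Hence at least $t$ of its cosets meet the ball of radius $t$, and Theorem 2 gives necessity. ∎

### B. Analysis of the hypotheses

*The Euclidean dimension.* For $r\ge2$, the graph $\mathbb Z^r*\mathbb Z$ embeds in some $\mathbb R^r\times\mathbb D^N$ and in no $\mathbb R^{r-1}\times\mathbb D^{N'}$, although each lattice embeds in the latter. Similarly, the least Euclidean dimension for the fundamental group of a noncompact finite-volume hyperbolic $n$-manifold, $n\ge3$, is exactly $n-1$.

*One geometry per region.* Let $F_2$ be the free group of rank two. The graph $F_2\times\mathbb Z$, a tree times a line, embeds in $\mathbb R\times\mathbb D^2$. Yet $(F_2\times\mathbb Z)*\mathbb Z$ embeds in no joint space. This gives a geometric counterpart to the principle in [4] that a node should belong to only one of the two geometries.

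*The cycle condition.* Replace each edge of the last graph by a path of length $k+1$. Then $\delta_v=0$ at every node, and there is still no embedding. So the condition on cycles cannot be dropped from Corollary 1.

These obstructions have finite versions. For fixed dimensions, the distortion of balls in these graphs, with the ambient metric, tends to infinity with the radius, even if the curvature is tuned to each ball. Otherwise an ultralimit would embed the whole graph in the product of $\mathbb R^m$ with a hyperbolic space, a real tree or $\mathbb R^N$. Theorem 2 excludes the first two cases, and exponential growth excludes the third.

## V. Conclusion

One Euclidean and one hyperbolic factor represent, with bounded distortion, every graph of bounded degree that is hyperbolic relative to uniformly Euclidean regions. For the groups in Corollary 2, this describes exactly what the joint space can hold. The results concern the existence of the two coordinates. They do not address training or the merging of the coordinates in [4], and the radius in Corollary 1 is far larger than those used in practice. It remains open to find the least hyperbolic dimension $N$, and to classify the groups that embed in a joint space without assuming a relatively hyperbolic structure.

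## Appendix A: Proof of Proposition 1

The first two lemmas are forms of bounded coset penetration [15]. Geodesics in this appendix are taken in $\hat G$.

**Lemma 1.** *Suppose that a geodesic $\sigma$ from $x\in V$ to $y\in V$ avoids $c=c_P$. Let $p,q$ be the nodes following $c$ on geodesics $\alpha,\beta$ from $c$ to $x,y$ respectively. Then $d_P(p,q)\le B$.*

*Proof.* By (M3), it suffices to join $p$ to $q$ by a path of length at most $30\delta$ avoiding $c$. Let $g=(x|y)_c$.

If $g\ge3\delta$, then $\alpha(3\delta)$ and $\beta(3\delta)$ are within $4\delta$ by (4). A geodesic between them avoids $c$, and we obtain a path of length at most $10\delta$.

Suppose $g<3\delta$, and put $t=5\delta$. If $\hat d(c,x)\le t$, let $u=u'=x$. Otherwise let $u=\alpha(t)$, and note that $\hat d(x,u)\le\hat d(x,c)-g=(c|y)_x$. By (4), the node $u'\in\sigma$ with $\hat d(x,u')=\hat d(x,u)$ is within $4\delta<t$ of $u$. So a geodesic from $u$ to $u'$ avoids $c$.

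Define $v,v'$ likewise for $y$. The part of $\sigma$ between $u'$ and $v'$ has length
$$\big|\min\{\hat d(c,x),t\}+\min\{\hat d(c,y),t\}-2g\big|\le2t.$$
The path through $p,u,u',v',v,q$ avoids $c$ and has length at most $4t+8\delta=28\delta$. ∎

**Lemma 2.** *Let $x,y\in V$.*

*(i) If $p$ follows $c_P$ on a geodesic from $c_P$ to $x$, then $d_P(p,\pi_P(x))\le B$.*

*(ii) If $\theta_P(x,y)>K$, then $c_P$ lies on every geodesic from $x$ to $y$, and $|c_P|\ge(x|y)$. This applies whenever $s_P(x)>0$ and $c_P\not\prec y$.*

*(iii) A geodesic from $x$ to $y$ becomes a path in $G$ on replacing each passage through a hub $c_P$ by a path in $P$ of length at most $\theta_P(x,y)+2B$.*

*(iv) Among the regions with $\theta_P(x,y)\le K$, at most one has $s_P(x)\ne s_P(y)$ or $F_P(x)\ne F_P(y)$. For that region, the two differences have size at most $K$ and $3K$ respectively.*

*Proof.* (i) If $c_P\prec x$, apply Lemma 1 to the trivial geodesic at $x$. Otherwise apply it to $\gamma_x$, noting that $e_P$ follows $c_P$ on a geodesic to $o$.

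(ii) If some geodesic avoids $c_P$, then Lemma 1 and (i) give $\theta_P(x,y)\le3B$. Every node on a geodesic from $x$ to $y$ has depth at least $(x|y)$. If $s_P(x)>0$ and $c_P\not\prec y$, then $\theta_P(x,y)=\theta_P(x,o)>K$.

(iii) Apply (i) to the two neighbors of $c_P$ on the geodesic.

(iv) For such a region, $\pi_P(x)\ne\pi_P(y)$ and, say, $s_P(x)>0$. Then $c_P\prec x$, and $c_P\prec y$ by (ii). So $c_P$ is the last common node of $\gamma_x$ and $\gamma_y$, which determines $P$. The bounds follow from $\theta_P(x,y)\le K$ and the general estimate
$$\|F_P(z)-\phi_P(\pi_P(z))+\phi_P(e_P)\|\le K.\tag{7}$$
∎

*Proof of Proposition 1.* (a) If $x,y$ are adjacent in $G$, then $\theta_P(x,y)\le K$ for all $P$ by Lemma 2(ii). Apply Lemma 2(iv), and sum along a path.

(b) Some geodesic from $x$ to $e_P$ contains no hub other than $c_P$. By Lemma 2(ii),(iv), the other regions contribute at most $3K$ to $F(x)-F(e_P)$. Also $F_P(e_P)=0$. By (7) and Lemma 2(i), $F_P(x)$ is within $K+B$ of $\phi_P(x)-\phi_P(e_P)$.

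(c) Call $Q$ *splitting* if $s_Q(x)>0$, $s_Q(y)>0$ and $\pi_Q(x)\ne\pi_Q(y)$. Then $c_Q$ is the last common node of $\gamma_x$ and $\gamma_y$. So there is at most one splitting region, and there is none if $x\preceq y$.

For every other region $P$, either $\pi_P(x)=\pi_P(y)$ or one of the integers $s_P(x),s_P(y)$ vanishes. In both cases,
$$\theta_P(x,y)\le2K+|s_P(x)-s_P(y)|,\qquad\|F_P(x)-F_P(y)\|\le(K+1)|s_P(x)-s_P(y)|.\tag{8}$$

Apply Lemma 2(iii) to a geodesic $\sigma$ from $x$ to $y$, and use $1+2B+2K\le3K$. If $\sigma$ contains no splitting hub, we get $d(x,y)\le3Kd_*(x,y)$. If it contains the splitting hub $c_Q$, we get
$$d(x,Q)+d(y,Q)\le3Kd_*(x,y),\qquad d(x,y)\le3Kd_*(x,y)+\theta_Q(x,y).$$
Finally, by (5) and (8),
$$\theta_Q(x,y)\le D\|F_Q(x)-F_Q(y)\|\le D\|F(x)-F(y)\|+D(K+1)d_*(x,y).$$
Both assertions follow.

(d) Put $f_P=\min\{s_P(x),s_P(y)\}$ and $g_P=\min\{s_P(z),s_P(y)\}$. These vanish unless $c_P\in\gamma_y$. By symmetry, assume $(x|y)\le(y|z)$. If equality holds and $\gamma_y$ has a hub $c_Q$ at this depth, we may also assume $f_Q\le g_Q$.

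If $|c_P|>(x|y)$, then $f_P=0$. If $|c_P|<(y|z)$, then Lemma 2(ii),(iv) give $g_P=s_P(y)\ge f_P$, except for at most one region, for which $g_P\ge f_P-K$. The only remaining hub on $\gamma_y$ is $c_Q$. Hence
$$\sum_P\min\{s_P(x),s_P(z)\}\ge\sum_P\min\{f_P,g_P\}\ge\sum_Pf_P-K.$$
Adding $(x|z)\ge(x|y)-\delta$ gives $a(x,z)\ge a(x,y)-\delta-K$. ∎

## Appendix B: Proof of Proposition 2

Constants in this appendix depend only on $\delta,B,\Delta,\epsilon$, and the value of $C$ may change from line to line.

Put $\lambda=2^{1/(2\delta+2K)}$. Let $q(x,y)=\lambda^{-2a(x,y)}$ for distinct $x,y\in V$, and $q(x,x)=0$. Proposition 1(d) gives $q(x,z)\le2\max\{q(x,y),q(y,z)\}$. Under this condition, Frink's lemma [20] provides a metric $\rho$ on $V$ with $q/4\le\rho\le q$.

For each node $u$ of $\hat G$, define its *shadow* by
$$S_u=\{x\in V:u\preceq x\}\ \text{ if }u\in V,\qquad S_{c_P}=\{x\in V:s_P(x)>0\}.$$
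Let
$$\eta_u(y)=\max\{0,\ 1-4\lambda^{2h(u)+2}\rho(y,S_u)\},$$
with $\eta_u=0$ if $S_u$ is empty. Then
$$|\eta_u(x)-\eta_u(y)|\le\min\{1,\ 4\lambda^{2+2h(u)-2a(x,y)}\}.\tag{9}$$
Put $\bar u=u$ for $u\in V$ and $\bar c_P=e_P$. Note that $h(c_P)=h(e_P)+1$.

**Lemma 3.** *If $\eta_u(y)>0$ and $u\not\preceq y$, then $u\in V$ and some $x\in S_u$ has $(x|y)>|u|+1$.*

*Proof.* We have $y\notin S_u$, so some $x\in S_u$ has $a(x,y)>h(u)+1$. Every hub $c_P$ common to $\gamma_x$ and $\gamma_y$ strictly precedes $u$, and thus has $s_P(x)=s_P(u)$. Therefore $a(x,y)\le(x|y)+h(u)-|u|$, which gives $(x|y)>|u|+1$. If $u$ were a hub, Lemma 2(ii) would give $(x|y)\le|u|$. ∎

**Lemma 4.** *For each $y\in V$ and each integer $j$, at most $C$ nodes $u$ have $h(u)=j$ and $\eta_u(y)>0$. Each such node satisfies $j\le h(y)+C$ and $d(\bar u,y)\le C(1+|h(y)-j|)$.*

*Proof.* We first find $u'\in V\cap\gamma_y$ with $d(\bar u,u')\le C$. If $u\preceq y$, take $u'=\bar u$. Otherwise take $x$ from Lemma 3. Hubs are not adjacent, so $\gamma_y$ has a node $u'\in V$ of depth $|u|$ or $|u|+1$. By (4), $\hat d(u,u')\le4\delta+1$.

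If $|c_P|\le|u|$, then $\pi_P(u)=\pi_P(x)$ and $\pi_P(u')=\pi_P(y)$, so $\theta_P(u,u')\le K$ by Lemma 2(ii). If $|c_P|>|u|$, then $\theta_P(u,u')=0$. Lemma 2(iii) now gives $d(u,u')\le C$.

By Proposition 1(a), $|h(u')-j|\le C$. The integer $h$ strictly increases along $\gamma_y$, so there are boundedly many choices for $u'$, and by (M1) for $u$. Finally, $h(u')\le h(y)$, and Proposition 1(c) gives
$$d(u',y)\le3Kd_*(u',y)=3K(h(y)-h(u')).\qquad∎$$

**Lemma 5.** *If $\min\{h(x),h(y)\}>a(x,y)+\delta+K+2$, then some node $u$ has $|\eta_u(x)-\eta_u(y)|=1$ and $|h(u)-a(x,y)|\le C$.*

*Proof.* Let $g=(x|y)$. If $\gamma_x$ and $\gamma_y$ share a hub $c_Q$ of depth $g$, name the points so that $s_Q(x)\le s_Q(y)$. Let $u$ be the first node of $\gamma_x$ of one of the following two kinds:

- a hub $c_P\not\prec y$ with $s_P(x)>0$;
- a node of $V$ of depth greater than $g+\delta$.

If there is no such node, let $u=x$. In all cases, $|u|\le g+\delta+2$.

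Suppose $s_P(u)>0$. Then $c_P\prec u$ and $s_P(u)=s_P(x)$. By the choice of $u$, we have $c_P\prec y$, so $|c_P|\le g$. Apply Lemma 2(ii),(iv) to the hubs of depth less than $g$, and our convention to $c_Q$. This gives
$$\sum_Ps_P(u)\le\sum_P\min\{s_P(x),s_P(y)\}+K.$$
Hence $h(u)\le a(x,y)+\delta+K+2$. By hypothesis $u\ne x$, so $u$ is of one of the two kinds. In particular, $\eta_u(x)=1$ and $u\not\preceq y$.

If $\eta_u(y)>0$, Lemma 3 shows that $u\in V$ and that some $x'\succeq u$ has $(x'|y)>|u|$. Since $(x|x')\ge|u|$, inequality (3) gives $g\ge|u|-\delta$, a contradiction. So $\eta_u(y)=0$. The lower bound on $h(u)$ now follows from (9). ∎

*Proof of Proposition 2.* Let the vectors $\xi_u$ be independent and uniform in $[0,1]^n$. We choose $n$ below, and the constants introduced before that choice do not depend on it. Define
$$\Psi(x)=\sum_u\lambda^{-h(u)}\eta_u(x)\,\xi_u.$$
The sum is finite by Lemma 4.

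Fix $x,y$ and write $a=a(x,y)$. By (9) and Lemma 4, the nodes with $h(u)=j$ contribute at most $C\lambda^{-a-|j-a|}$ to $\|\Psi(x)-\Psi(y)\|_\infty$. Summing over $j$, there is $C_1\ge1$ such that for all $t\ge0$,
$$\Big\|\sum_{|h(u)-a|\ge t}\lambda^{-h(u)}(\eta_u(x)-\eta_u(y))\,\xi_u\Big\|_\infty\le C_1\lambda^{-a-t}.\tag{10}$$

*Choice of the coefficients.* Let $\ell_0$ be a large constant. Call a pair with $\ell=d(x,y)$ *relevant* if
$$\ell\ge\ell_0\quad\text{and}\quad\min\{h(x),h(y)\}\ge a+\epsilon\ell/4.$$
For a relevant pair, put $t=\epsilon\ell/8$ and
$$U_{xy}=\{u:\ |h(u)-a|<t,\ \eta_u(x)\ne\eta_u(y)\}.$$
Let $A_{xy}$ be the event
$$\Big\|\sum_{u\in U_{xy}}\lambda^{-h(u)}(\eta_u(x)-\eta_u(y))\,\xi_u\Big\|_\infty<2C_1\lambda^{-a-t}.$$
For $\ell_0$ large, Lemma 5 applies and its node lies in $U_{xy}$. Condition on all the other variables. Increasing $\ell_0$ if necessary, we obtain
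$$\mathbb P(A_{xy})\le(C\lambda^{-t})^n\le\lambda^{-n\epsilon\ell/16}.\tag{11}$$

By Lemma 4, $\#U_{xy}\le C_2\ell$. Moreover, $h(x)-a$ and $h(y)-a$ lie between $0$ and $d_*(x,y)\le(K+1)\ell$. So if $u\in U_{xy}$, Lemma 4 places one of $x,y$, and hence both, within $C\ell$ of $\bar u$. By (M1), a given node $u$ belongs to $U_{xy}$ for at most $e^{C_3\ell}$ pairs at distance $\ell$.

The Lovász local lemma [21, Lemma 5.1.1] states that finitely many events $A$ can be avoided simultaneously if there are weights $w_A\in(0,1)$ with
$$\mathbb P(A)\le w_A\prod_{A'}(1-w_{A'}),$$
where $A'$ runs over the other events sharing a variable with $A$. Give $A_{xy}$ the weight $e^{-(C_3+2)\ell}$. The events involving a given variable have total weight at most $\sum_{\ell\ge1}e^{-2\ell}<1/2$. Since $1-w\ge e^{-2w}$ for $0\le w\le1/2$, the right-hand side above is at least $e^{-(C_2+C_3+2)\ell}$. By (11), the condition holds once
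$$n\ge\frac{16(C_2+C_3+2)}{\epsilon\ln\lambda}.$$

Fix the least such $n$. The events are open subsets of a compact product of cubes, so all of them can be avoided even when $G$ is infinite. For such a choice of coefficients, (10) gives
$$\|\Psi(x)-\Psi(y)\|\ge\lambda^{-a-\epsilon\ell/8}\quad\text{for every relevant pair.}\tag{12}$$

*The map.* By (M1), there is a coloring $\chi:V\to\{1,\dots,C\}$ in which distinct nodes at distance less than $\ell_0$ have distinct colors. With $N=n+2$, define in half-space coordinates
$$H(x)=\big(\Psi(x),\ \chi(x)\lambda^{-h(x)},\ \lambda^{-h(x)}\big).$$
For adjacent $x,y$, both $|h(x)-h(y)|$ and $h(x)-a$ are at most $K+1$. So $H$ is Lipschitz by (2) and by (10) with $t=0$.

Now suppose that $\ell\ge1$ and $d_*(x,y)\ge\epsilon\ell$. There are three cases.

- If $\ell<\ell_0$, then $x$ and $y$ differ in height $h$, or have equal heights and different colors. By (1) and (2), their images are at distance bounded away from zero.
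- If the pair is relevant, then (2) and (12) give $d_{\mathbb D}(H(x),H(y))\ge(\epsilon\ell/4)\ln\lambda$.
- Otherwise, the identity $d_*(x,y)=|h(x)-h(y)|+2(\min\{h(x),h(y)\}-a)$ gives $|h(x)-h(y)|\ge\epsilon\ell/2$, and (2) applies. ∎

## Appendix C: Proof of Theorem 2

By Lemma 2, the pseudometric $\theta_P$ is at most $Kd$ on $V$, is within $2B$ of $d_P$ on $P$, and is at most $K$ on every region $Q\ne P$. For $p,x\in P$ and $q,y\in Q\ne P$, it follows that
$$d_P(p,x)\le2Kd(p,x),\qquad d_P(p,x)\le K\big(d(p,q)+d(x,y)+2\big).\tag{13}$$

Now let $(F,H):V\to\mathbb R^m\times Y$ be any embedding. Choose $A$ so that
$$d(x,y)/A\le\|F(x)-F(y)\|+d_Y(H(x),H(y))\le A\,d(x,y).$$
By (13), we may assume that this also holds on each region with $d_P$ in place of $d$. We may also assume $L(R)\ge R$. Let $\epsilon=1/(20AK)$, and let $R$ be a large integer. Constants below do not depend on $R$.

*Step 1: a region on which $H$ moves away from the base point.* We claim that there are a region $P\cong\Lambda$ and $p\in P$ such that
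$$d_Y(H(p),H(x))\ge\epsilon\,d_P(p,x)\quad\text{whenever }x\in P\text{ and }\tau R\le d_P(p,x)\le2L(R).\tag{14}$$

Cover $[\tau R,2L(R)]$ by $J=o(R)$ intervals $[s,2s]$ with $s\ge\tau R$. Let $M$ be the largest number of $1/(4AK)$-separated points in a ball of radius $3A$ in $\mathbb R^m$. Put $t=MJ+1=o(R)$. Choose $t$ regions $P_i\cong\Lambda$ and nodes $p_i\in P_i$ within $t$ of $o$.

If (14) fails for all of them, then more than $M$ fail at nodes $x_i$ with $d_{P_i}(p_i,x_i)$ in a common interval $[s,2s]$. For two such indices and large $R$, (13) gives $d(x_i,x_j)\ge s/(2K)$. On the other hand,
$$d_Y(H(x_i),H(x_j))\le4\epsilon s+2At\le s/(4AK).$$
So the points $F(x_i)$ are $s/(4AK)$-separated. They also lie within $3As$ of $F(o)$, which contradicts the choice of $M$.

*Step 2: polynomial growth.* Put $f(x)=d_Y(H(p),H(x))$ and $b=\epsilon\tau R$. Let $S$ be the sphere of radius $R$ about $p$ in $P$. By (14), $f>b$ on $S$. For each $x\in S$, choose a geodesic in $P$ from $p$ to $x$ and take its last node $z$ with $f(z)\le b$. Let $Z$ be the set of these nodes. They satisfy $f(z)>b-A$, so $d_P(p,z)\ge\kappa R$ with $\kappa=\epsilon\tau/(2A)$.

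By the divergence hypothesis and (14), any $z,z'\in Z$ are joined by a path of length at most $2R+L(R)$ on which $f\ge b-A$. The images of consecutive nodes on this path have Gromov product at least $b-2A$, based at $H(p)$. Repeated bisection using (3) gives
$$(H(z)|H(z'))_{H(p)}\ge b-O(\log L(R))=b-o(R).$$
Since $f\le b$ on $Z$, the set $H(Z)$ has diameter $o(R)$. Hence
$$\|F(z)-F(z')\|\ge d_P(z,z')/A-o(R)\quad\text{for }z,z'\in Z.$$

As $F(Z)$ lies in a ball of radius $AR$ in $\mathbb R^m$, a maximal $\kappa R/2$-separated subset of $Z$ has at most a constant number $M'$ of points. Each node of $S$ is within $(1-\kappa)R$ of $Z$. So $S$ is covered by $M'$ balls of radius $(1-\kappa/2)R$ in $P$. Consequently, the ball of radius $(1+\kappa/4)R$ in $\Lambda$ is covered by $M'+1$ balls of radius $R$. This holds for all large $R$, so $\Lambda$ has polynomial growth.

*Step 3: the group and its rank.* By Gromov's theorem [22], the group is virtually nilpotent. By Pansu's theorem [23], its asymptotic cone is a Carnot group, which is abelian only if the group is virtually abelian. This cone embeds in $\mathbb R^m\times T$, where the real tree $T$ is an asymptotic cone of $Y$. Pauls [24] proved that a nonabelian simply connected nilpotent Lie group has no quasi-isometric embedding in a CAT(0) space. Therefore the group is virtually $\mathbb Z^r$, and its cone is $\mathbb R^r$ with a norm. The divergence hypothesis forces $r\ge2$.

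Rescale the pointed regions $(P,p)$ of Step 1 by $1/R$ and take an ultralimit. We obtain an embedding $(F_\infty,H_\infty):\mathbb R^r\to\mathbb R^m\times T'$, where $T'$ is a real tree. By (14), the image of the unit sphere under $H_\infty$ does not contain $H_\infty(0)$. This image is compact and connected, so some point $q\in T'$ separates it from $H_\infty(0)$. The compact set
$$W=\{x:\|x\|\le1,\ H_\infty(x)=q\}$$
thus separates $\mathbb R^r$, and $F_\infty$ is injective on it.

If $m<r$, then $W$ is homeomorphic to a compact subset of a hyperplane, and such a subset does not separate $\mathbb R^r$. By Alexander duality, whether a compact set separates $\mathbb R^r$ depends only on its homeomorphism type. Hence $r\le m$. ∎
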